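\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\setlist[enumerate]{label=(\alph*)}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\newcommand{\dto}{\overset{d}{\rightarrow}}
\newcommand{\fa}{\mathsf{a}}
\newcommand{\fb}{\mathsf{b}}
\newcommand{\fh}{\mathsf{h}}
\newcommand{\fm}{\mathsf{m}}
\newcommand{\fq}{\mathsf{q}}
\newcommand{\fs}{\mathsf{s}}

\title{Necessary and Sufficient Conditions for Asymptotic Normality\\
of Marginal Sequential Monte Carlo}
\author{Claude}
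\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marginal sequential Monte Carlo (SMC) is known to satisfy a central limit theorem (CLT) when the weights of the corresponding standard algorithm are bounded above and below [Crucinio and Johansen, 2023, Statistics and Probability Letters 203, 109914]. We remove both bounds and give a condition which is sufficient for the CLT and, for the normalizing constant, also necessary. It holds whenever standard SMC has finite asymptotic variance, and often when it does not. It can fail even though the marginal variance formula is finite. For linear Gaussian models we find the threshold for the CLT and the exact error exponent below it. For Approximate Bayesian Computation with random walk proposals on $\R^d$ we prove the CLT for every simulator when the prior density is $O(|\theta|^{-a})$ with $a>2d$, and show that $2d$ cannot be lowered. Finally, we show that marginalization never increases the variance of unnormalized estimates, for any number of particles.
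\end{abstract}

\section{Introduction}

Marginal sequential Monte Carlo (MSMC) methods compute the weight of a particle from the whole previous population, where standard SMC uses only its parent. They include the marginal particle filter \citep{klaas}, the independent particle filter \citep{lin} and a widely used sampler for Approximate Bayesian Computation (ABC; \citealp{sisson,beaumont}).

The closest earlier work is that of \citet{cj}, whose framework we adopt. Their Proposition~6 is a CLT for bounded test functions, under the assumption that the weights of the \emph{standard} algorithm are bounded above and away from zero. They also show that marginal particle filters have asymptotic variance at most that of standard ones. As they point out, the bounds can be relaxed by the methods available for standard SMC \citep{chopin,dm04,douc}. Those methods require moments of the standard weights, and so do not reach the case in which marginalization helps most, namely when the standard algorithm has infinite variance. Related results for importance sampling from kernel density estimates keep the weights under control by adding a defensive component to the proposal \citep{delyon,aeckerle}. MSMC has no such component.

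This paper determines when the CLT holds without any bound on the weights. We prove a law of large numbers for all integrable functions (Proposition~\ref{p:lln}) and a CLT under a truncated second moment condition which, for unnormalized estimates of non-negative functions, is also necessary (Proposition~\ref{p:clt}). We reduce that condition to a tail condition on the model whose order is optimal (Proposition~\ref{p:cond}), and obtain sharp thresholds for ABC (Proposition~\ref{p:abc}) and for linear Gaussian models (Proposition~\ref{p:gauss}). In both families there are models for which the variance formula of \citet{cj} is finite and yet the error is not of order $N^{-1/2}$. We also prove a variance comparison at every sample size (Proposition~\ref{p:var}), which \citet[Section~4]{lai} obtained for a single step and left open for the full algorithm.

Section~\ref{s:msmc} describes the algorithm and the two examples. The results are stated in Section~\ref{s:res} and discussed in Section~\ref{s:disc}. The proofs are in the appendices.

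\section{Marginal sequential Monte Carlo methods}\label{s:msmc}

Let $K_k$ and $M_k$, $k\ge0$, be Markov kernels on a Polish space $E$ and let $U_k:E\times E\to[0,\infty)$ be measurable. The target distributions are
\[
\pi_k=\pi_{k-1}Q_k,\qquad Q_k(x,\rmd y)=c_k^{-1}U_k(x,y)K_k(x,\rmd y),
\]
where $c_k\in(0,\infty)$ makes $\pi_k$ a probability measure. At time $0$ nothing depends on $x$, and $\pi_{-1}$ is an arbitrary point mass. The idealized proposal and weight are $\eta_k=\pi_{k-1}M_k$ and $G_k=\rmd\pi_k/\rmd\eta_k$.

MSMC with multinomial resampling starts from $\pi^N_{-1}=\gamma^N_{-1}=\pi_{-1}$ and $Z^N_{-1}=1$. At time $k$ it draws $X_k^1,\dots,X_k^N$ independently, given the past, from $\nu_k^N=\pi_{k-1}^NM_k$, and sets
\begin{equation}\label{e:alg}
G_k^N=\frac{\rmd\,\pi^N_{k-1}Q_k}{\rmd\,\pi^N_{k-1}M_k},\qquad
\gamma_k^N=\frac{Z_{k-1}^N}{N}\sum_{i=1}^NG_k^N(X_k^i)\,\delta_{X_k^i},\qquad
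Z_k^N=\gamma_k^N(1),\qquad \pi_k^N=\frac{\gamma_k^N}{Z_k^N}.
\end{equation}
If $Z_k^N=0$, then $\pi_k^N$ and all later quantities are set to zero. The constants $c_k$ cancel from $\pi_k^N$, and $Z_n^N$ is the usual estimate of the normalizing constant $c_0\cdots c_n$ divided by its true value. We write $\widetilde\pi_n^N$ for the empirical measure of $N$ particles resampled from $\pi_n^N$.

\subsection{Examples of Marginal SMC}

\subsubsection{SMC for Approximate Bayesian Computation}\label{s:abc}

Here $x=(\theta,z)$ consists of a parameter $\theta\in\R^d$ with prior density $p$ and data $z$ drawn from a simulator $P(\theta,\rmd z)$, which is an arbitrary Markov kernel. We take
\[
K_k(x,\rmd x')=M_0(\rmd x')=p(\theta')\rmd\theta'P(\theta',\rmd z'),\qquad
M_k(x,\rmd x')=g_k(\theta'-\theta)\rmd\theta'P(\theta',\rmd z')\quad(k\ge1).
\]
The densities $g_k$ are continuous, positive and $O(|\theta|^{-d-\epsilon})$ at infinity for some $\epsilon>0$, as are Gaussian and Student densities. The functions $U_k$ depend only on $z'$ and satisfy $1\ge U_0\ge U_1\ge\dots\ge0$. The usual choice is the indicator that $z'$ lies within a decreasing tolerance of the observations.

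Indicator weights are not bounded below. Moreover, if $g_k$ is Gaussian, the standard weight $p(\theta')U_k(z')/g_k(\theta'-\theta)$ has infinite variance unless $\theta$ has sub-Gaussian tails under $\pi_{k-1}$.

\subsubsection{Linear Gaussian Marginal Particle Filters}\label{s:gauss}

Here $E=\R^d$. The laws $K_k(x,\cdot)$ and $M_k(x,\cdot)$ are Gaussian, with means affine in $x$ and non-singular covariances not depending on $x$, and $-\log U_k$ is a convex polynomial of degree at most two. This covers linear Gaussian state space models with non-degenerate noise and any non-degenerate linear Gaussian proposal.

If $-\log F$ is a polynomial of degree at most two, we call its homogeneous quadratic part the \emph{form} of $F$. Let $\fm_k(u,v)$ and $\fq_k(u,v)$ be the forms of the densities of $M_k$ and $Q_k$. Starting from $S_{-1}=\{0\}$ and $\fb_{-1}=0$, define
\begin{equation}\label{e:shape}
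\fa_k(v)=\min_{u\in S_{k-1}}[\fb_{k-1}(u)+\fm_k(u,v)],\quad
\fb_k(v)=\min_{u\in S_{k-1}}[\fb_{k-1}(u)+\fq_k(u,v)],\quad
S_k=\{\fa_k\le1\}.
\end{equation}
As we shall see, $S_k$ is the limiting shape of the particle cloud at time $k$ after division by $\sqrt{\log N}$. For a horizon $n$, let $\Sigma_k$ be the covariance of $x_k$ under the smoothing distribution $Q_0(\rmd x_0)\prod_{j=1}^nQ_j(x_{j-1},\rmd x_j)$, and put
\begin{equation}\label{e:kappa}
\fs_k(v)=\tfrac12v^\top\Sigma_k^{-1}v,\qquad
\kappa_k=\max\big\{t:\{\fs_k\le t\}\subset S_k\big\},\qquad
\kappa=\min_{0\le k\le n}\kappa_k .
\end{equation}

\section{Convergence Results}\label{s:res}

The following assumption is in force in all our results.

\begin{assumption}\label{a:dom}
For each $k$ there are a $\sigma$-finite measure $\lambda_k$ and measurable functions $m_k,w_k:E\times E\to[0,\infty)$ such that $M_k(x,\rmd y)=m_k(x,y)\lambda_k(\rmd y)$ and $Q_k(x,\rmd y)=w_k(x,y)M_k(x,\rmd y)$.
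\end{assumption}

Thus $w_k$ is the weight of standard SMC. We put $q_k=w_km_k$ and write $\pi_k(y)$ and $\eta_k(y)$ for densities with respect to $\lambda_k$.

Domination is implicit in \citet[Section~3]{cj}, where $\rmd M_k(x,\cdot)/\rmd\eta_k$ is used, and it cannot simply be dropped. For example, let $M_0=\pi_0$ be uniform on $[0,1)$, let $K_1(x,\cdot)=M_1(x,\cdot)=\delta_{2x\bmod1}$, and let $U_1(x,y)$ be $1/2$ for $x<1/2$ and $3/2$ otherwise. Almost surely no two particles differ by $1/2$, so MSMC coincides with standard SMC and $\pi_1^N(\varphi)$ has asymptotic variance $\frac52\var_{\pi_1}(\varphi)$. Since $G_1=1$, the marginal variance formula gives $\frac94\var_{\pi_1}(\varphi)$.

Consistency, proved in Appendix~\ref{ap:lln}, needs nothing more.

\begin{prop}[Law of large numbers]\label{p:lln}
For all $n\ge0$ and $f\in L^1(\pi_n)$, $\E|\gamma_n^N(f)-\pi_n(f)|\to0$. In particular $Z_n^N\pto1$ and $\pi_n^N(f)\pto\pi_n(f)$.
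\end{prop}

Fix $n$. For $f\in L^1(\pi_n)$ put $f_n=f$, $f_k=Q_{k+1}\cdots Q_nf$ and
\[
\sigma_n^2(f)=\sum_{k=0}^n\var_{\eta_k}(G_kf_k)\in[0,\infty].
\]
The asymptotic variance in \citet[Propositions~6 and~8]{cj} is $\bar V_n(\varphi)=\sigma_n^2(\varphi-\pi_n(\varphi))$. With $\phi(t)=\min\{t^2,|t|\}$, define
\[
T_k^N(f,\rho)=N\,\nu_k^N\big(\phi(\rho\,G_k^Nf_k/N)\big),\qquad
T_k^N(f)=T_k^N(f,\sqrt N)=\nu_k^N\Big(\min\big\{(G_k^Nf_k)^2,\sqrt N|G_k^Nf_k|\big\}\Big).
\]
The condition which governs the CLT is
\begin{equation}\label{e:L}
T_k^N(f)\pto\eta_k(G_k^2f_k^2)<\infty\qquad\text{for }k=0,\dots,n.\tag{L}
\end{equation}
Our main result is proved in Appendix~\ref{ap:clt}.

\begin{prop}[Central limit theorem and its converse]\label{p:clt}
Let $f,\varphi\in L^1(\pi_n)$.
\begin{enumerate}
\item If \eqref{e:L} holds for $f$, then $\sqrt N[\gamma_n^N(f)-\pi_n(f)]\dto\N(0,\sigma_n^2(f))$. If it holds for $\varphi-\pi_n(\varphi)$, then
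\[
\sqrt N[\pi_n^N(\varphi)-\pi_n(\varphi)]\dto\N(0,\bar V_n(\varphi)),
\]
and, if also $\varphi\in L^2(\pi_n)$, $\sqrt N[\widetilde\pi_n^N(\varphi)-\pi_n(\varphi)]\dto\N(0,\bar V_n(\varphi)+\var_{\pi_n}(\varphi))$.
\item Conversely, if $f\ge0$ and $\sqrt N[\gamma_n^N(f)-\pi_n(f)]\dto\N(0,s^2)$ for some finite $s^2\le\sigma_n^2(f)$, then \eqref{e:L} holds for $f$.
\item Let $f\ge0$ and $0<\rho_N\le\sqrt N$. The sequence $\rho_N[\gamma_n^N(f)-\pi_n(f)]$ is tight if and only if $T_k^N(f,\rho_N)$ is tight for every $k\le n$.
\end{enumerate}
\end{prop}

If \eqref{e:L} holds for $f=1$, it holds for all bounded $f$ (Lemma~\ref{l:weights}). The CLT for the normalizing constant alone therefore implies the CLT for every bounded test function.

Condition \eqref{e:L} involves the particle system, and the next three results replace it by conditions on the model. Let
\[
\beta_k(x,y)=\frac12\left(\frac{q_k(x,y)}{\pi_k(y)}+\frac{m_k(x,y)}{\eta_k(y)}\right).
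\]
Define a backward Markov chain by drawing $Y_n\sim\pi_n$ and then $Y_{k-1}\sim\beta_k(x,Y_k)\pi_{k-1}(\rmd x)$, and set
\[
R_k=G_{k-1}(Y_{k-1})\,\beta_k(Y_{k-1},Y_k),\qquad 1\le k\le n.
\]
Informally, $R_k$ is the number of particles needed at time $k-1$ for the two mixtures in $G_k^N$ to be accurate at $Y_k$. The following is proved in Appendix~\ref{ap:cond}.

\begin{prop}[Conditions on the model]\label{p:cond}
Condition \eqref{e:L} holds for $f\in L^1(\pi_n)$ in each of these cases:
\begin{enumerate}
\item $\iint\pi_{k-1}(\rmd x)M_k(x,\rmd y)\,w_k(x,y)^2f_k(y)^2<\infty$ for $0\le k\le n$;
\item $\sigma_n^2(f)<\infty$ and $\E\big[|f(Y_n)|\one\{R_k>t\}\big]=o(t^{-1/2})$ as $t\to\infty$, for $1\le k\le n$.
\end{enumerate}
In (b), $o(t^{-1/2})$ cannot be replaced by $O(t^{-1/2})$, even if $f$ is bounded and every $G_k$ equals $1$.
\end{prop}

Case (a) says that standard SMC has finite asymptotic variance, and it contains the bounded setting of \citet{cj}. Case (b) requires no second moment of $w_k$. In Appendix~\ref{ap:abc} we use it to obtain a CLT for ABC with no assumption on the likelihood.

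\begin{prop}[Threshold for ABC]\label{p:abc}
Consider the model of Section~\ref{s:abc}.
\begin{enumerate}
\item If $p(\theta)\le C(1+|\theta|)^{-a}$ with $a>2d$, then \eqref{e:L} holds for every simulator, every $n$ and every bounded $f$.
\item Suppose that $p(\theta)\asymp(1+|\theta|)^{-a}$ with $d<a<2d$, that $g_1$ is Gaussian, and that $U_1$ is an indicator with $\inf_\theta\int U_1(z)P(\theta,\rmd z)>0$. Then $\sigma_1^2(f)<\infty$ for all bounded $f$, but neither $\sqrt N(Z_1^N-1)$ nor $\sqrt N[\pi_1^N(\varphi)-\pi_1(\varphi)]$, with $\varphi=\one\{|\theta|\le1\}$, is tight.
\end{enumerate}
\end{prop}

For linear Gaussian models the behaviour is decided by the number $\kappa$ in \eqref{e:kappa}, as shown in Appendix~\ref{ap:gauss}.

\begin{prop}[Threshold for linear Gaussian models]\label{p:gauss}
Consider the model of Section~\ref{s:gauss}, with any $d$ and $n$.
\begin{enumerate}
\item If $\kappa>1/2$, then \eqref{e:L} holds for every bounded $f$.
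\item If $\kappa<1/2$, then $N^\alpha(Z_n^N-1)$ is tight for every $\alpha<\kappa$ and for no $\alpha>\kappa$.
\end{enumerate}
\end{prop}

As an illustration take $d=n=1$, $M_0=\N(0,1)$, $\pi_0=\N(0,25/16)$, $M_1(x,\cdot)=\N(x,1/9)$ and $Q_1(x,\cdot)=\N(0,s^2)$. Then $S_0=[-\sqrt2,\sqrt2]$, $S_1=\frac65S_0$, $\kappa_0=16/25$ and $\kappa_1=36/(25s^2)$. The standard weight $w_1$ has infinite variance for every $s$, yet MSMC satisfies the CLT when $s^2<72/25$. The variance $\sigma_1^2(1)$ is finite on the larger range $s^2<241/72$. At $s^2=3$, therefore, $\bar V_1(\varphi)$ is finite for every bounded $\varphi$, but the error of $Z_1^N$ has exponent $12/25$. By Lemma~\ref{l:self}, so does that of $\pi_1^N([-1,1])$.

\subsection{Method of proof}

We use the martingale decomposition of the unnormalized error \citep{dm04}. It is available because MSMC is unbiased \citep{branchini,lai,cj}. The direct half of Proposition~\ref{p:clt} is then a truncation argument of the classical kind \citep{gk,douc}. For the converse we must exclude cancellation between time steps. We do this with a lower deviation inequality for non-negative variables (Lemma~\ref{l:lower}), which is in the spirit of \citet{feige} and uses the fourth moment method \citep{berger}, followed by an exponential martingale argument.

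The main difficulty in checking \eqref{e:L} is that the denominator of $G_k^N$ can be far smaller than its limit in regions which earlier particles have missed. Lemma~\ref{l:cover} bounds the target mass of these regions, through all generations, without any moment assumption. Its use of the tail of a likelihood ratio is related to \citet{chatterjee}, and the example which shows it to be sharp is a missing mass problem \citep{good}. The recursion \eqref{e:shape} keeps only those paths along which the expected number of particles stays above one, an idea familiar from the generalized random energy model \citep{derrida}.

\subsection{Variance comparison}

Let $\check\gamma_n^N$ and $\check Z_n^N$ be the estimates given by standard SMC with the same proposals and multinomial resampling. That is, in \eqref{e:alg} replace $G_k^N(X_k^i)$ by $w_k(A_k^i,X_k^i)$, where $A_k^i$ is the parent of $X_k^i$. Marginalizing one step reduces the conditional variance of that step \citep{klaas,lai}. It also changes the law of all later populations, so the Rao--Blackwell theorem does not compare the two complete algorithms. \citet{cj} compare them as $N\to\infty$. In Appendix~\ref{ap:var} we compare them at every $N$, using moment recursions like those of \citet{cerou}.

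\begin{prop}[Comparison at every sample size]\label{p:var}
For all $N\ge1$, $n\ge0$, $f\in L^1(\pi_n)$ and integers $r\ge1$,
\[
\var\big(\gamma_n^N(f)\big)\le\var\big(\check\gamma_n^N(f)\big),\qquad
\E\big[(Z_n^N)^r\big]\le\E\big[(\check Z_n^N)^r\big].
\]
\end{prop}

\section{Discussion}\label{s:disc}

Marginalization can turn an algorithm with infinite variance into one which converges at the rate $N^{-1/2}$. Finiteness of the marginal variance formula does not guarantee this. The formula describes sampling from $\pi_{k-1}M_k$, and a finite population can represent the tails of that distribution poorly. Propositions~\ref{p:cond} to~\ref{p:gauss} quantify how much of the tails must be reached.

Some questions remain. We have not settled the boundary cases $a=2d$ and $\kappa=1/2$. The general converse and the finite sample comparison concern unnormalized estimates. Throughout, the horizon is fixed, resampling is multinomial and the kernels are not tuned during the run.

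\appendix

\section{Notation}

The letters $c$ and $C$ denote positive constants which do not depend on $N$, and ``with high probability'' means with probability tending to one. We write $\mu m_k(y)=\int\mu(\rmd x)m_k(x,y)$, and similarly $\mu q_k(y)$, and we use the densities $\eta_k(y)=\pi_{k-1}m_k(y)$ and $\pi_k(y)=\pi_{k-1}q_k(y)$.

Let $\F_k$ be generated by the particles up to time $k$. From \eqref{e:alg}, $\E[\gamma_k^N(h)\mid\F_{k-1}]=\gamma_{k-1}^N(Q_kh)$, so $\E\gamma_k^N=\pi_k$. In particular, changing $h$ on a $\pi_k$-null set almost surely has no effect. Setting $\Delta_k(h)=\gamma_k^N(h)-\gamma_{k-1}^N(Q_kh)$, we have
\begin{equation}\label{e:dec}
(\gamma_k^N-\pi_k)(h)=\Delta_k(h)+(\gamma_{k-1}^N-\pi_{k-1})(Q_kh),\qquad
(\gamma_n^N-\pi_n)(f)=\sum_{k=0}^n\Delta_k(f_k).
\end{equation}
Let $\Omega_k=\{Z_j^N\le2\text{ for all }j\le k\}$, and define
\[
r_k^Q(y)=\frac{\gamma_{k-1}^Nq_k(y)}{\pi_k(y)},\qquad
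r_k^M(y)=\frac{\gamma_{k-1}^Nm_k(y)}{\eta_k(y)}.
\]
Almost surely these are the densities of $\gamma_{k-1}^NQ_k$ with respect to $\pi_k$ and of $\gamma_{k-1}^NM_k$ with respect to $\eta_k$. Also $G_k^N=G_kr_k^Q/r_k^M$ $\pi_k$-almost everywhere, with $0/0=0$.

Put $\Phi_N(t)=\min\{t^2,\sqrt N|t|\}$. Let $H(t)=t^2$ for $|t|\le1$ and $H(t)=2|t|-1$ otherwise. Then $H$ is convex and, for $z\ge0$,
\begin{equation}\label{e:phi}
\phi\le H\le2\phi,\qquad \min\{z,z^2\}\phi(t)\le\phi(zt)\le\max\{z,z^2\}\phi(t),\qquad \phi(s+t)\le4\phi(s)+4\phi(t).
\end{equation}
Finally, $G_k^N(y)$ is the mean of $w_k(x,y)$ under the law proportional to $\gamma_{k-1}^N(\rmd x)m_k(x,y)$. For convex $g\ge0$, Jensen's inequality therefore gives
\begin{equation}\label{e:jensen}
\gamma_{k-1}^NM_k\big(g(G_k^Nh)\big)\le\iint\gamma_{k-1}^N(\rmd x)M_k(x,\rmd y)\,g\big(w_k(x,y)h(y)\big).
\end{equation}

\section{Proof of the law of large numbers in Proposition~\ref{p:lln}}\label{ap:lln}

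\begin{proof}[Proof of Proposition~\ref{p:lln}]
The claim is trivial at time $-1$. Suppose that it holds up to time $k-1$, so that $\Pb(\Omega_{k-1})\to1$, and let $0\le h\in L^1(\pi_k)$. By Lemma~\ref{l:huber}, applied given $\F_{k-1}$, and the bound $\phi(zt)\le2z\phi(t)$ for $0\le z\le2$,
\begin{equation}\label{e:inc}
\E\big[\one_{\Omega_{k-1}}\phi(\Delta_k(h))\big]\le64\,\E\big[\one_{\Omega_{k-1}}N\gamma_{k-1}^NM_k\big(\phi(G_k^Nh/N)\big)\big].
\end{equation}
By \eqref{e:phi} and \eqref{e:jensen} this is at most $128\iint\pi_{k-1}(\rmd x)M_k(x,\rmd y)\,w_kh\min\{1,w_kh/N\}$, which tends to zero by dominated convergence. Hence $\gamma_k^N(h)\pto\pi_k(h)$ by \eqref{e:dec}. These variables are non-negative with mean $\pi_k(h)$, so they converge in $L^1$. Linearity completes the induction.
\end{proof}

\subsection{Auxiliary results for the proof of Proposition~\ref{p:lln}}

\begin{lemma}\label{l:huber}
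If $\zeta_1,\dots,\zeta_N$ are i.i.d.\ and integrable, then $\E\phi\big(\sum_i(\zeta_i-\E\zeta_i)\big)\le32N\,\E\phi(\zeta_1)$.
\end{lemma}
\begin{proof}
The derivative $H'$ is $2$-Lipschitz and bounded by $2$, so $H(s+t)\le H(s)+H'(s)t+4\phi(t)$. Adding one centred term at a time bounds the left side by $4N\E H(\zeta_1-\E\zeta_1)$. By convexity and $H(2t)\le4H(t)$,
$\E H(\zeta_1-\E\zeta_1)\le\frac12\E H(2\zeta_1)+\frac12H(2\E\zeta_1)\le4\E H(\zeta_1)\le8\E\phi(\zeta_1)$.
\end{proof}

\section{Proof of the CLT in Proposition~\ref{p:clt}}\label{ap:clt}

Write $\xi_k=Z_{k-1}^NG_k^Nf_k$ and $\mu_k=\nu_k^N(\xi_k)=\gamma_{k-1}^N(Q_kf_k)$. Then $\Delta_k:=\Delta_k(f_k)=N^{-1}\sum_i(\xi_k(X_k^i)-\mu_k)$. Proposition~\ref{p:lln} and \eqref{e:phi} give
\begin{equation}\label{e:Ttilde}
\mu_k\pto\pi_n(f),\qquad
\widetilde T_k(\rho_N):=N\nu_k^N\big(\phi(\rho_N\xi_k/N)\big)=(1+o_p(1))\,T_k^N(f,\rho_N).
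\end{equation}
Note that $\widetilde T_k(\sqrt N)=\nu_k^N(\Phi_N(\xi_k))$. We prove the three parts in the order (a), (c), (b).

\begin{proof}[Proof of part (a)]
Fix $u\in\R$ and let $g_N(t)=N(e^{iut/\sqrt N}-1-iut/\sqrt N)$. Then $|g_N|\le C\Phi_N$, and $g_N(t)\to-u^2t^2/2$ locally uniformly. By \eqref{e:L}, \eqref{e:Ttilde} and Lemma~\ref{l:weights}(b), $\nu_k^N(g_N(\xi_k))\pto-u^2\eta_k(G_k^2f_k^2)/2$. Since $\eta_k(G_kf_k)=\pi_n(f)$,
\[
\E\big[e^{iu\sqrt N\Delta_k}\mid\F_{k-1}\big]
=e^{-iu\sqrt N\mu_k}\Big(1+\frac{iu\mu_k}{\sqrt N}+\frac{\nu_k^N(g_N(\xi_k))}{N}\Big)^N
\pto e^{-u^2\var_{\eta_k}(G_kf_k)/2}.
\]
The left side is bounded, so it converges in $L^1$. Conditioning successively on $\F_{n-1},\dots,\F_0$ in \eqref{e:dec} proves the first limit.

The second follows because $\pi_n^N(\varphi)-\pi_n(\varphi)=\gamma_n^N(\varphi-\pi_n(\varphi))/Z_n^N$ when $Z_n^N>0$. For the third, Proposition~\ref{p:lln} shows that the law of $\varphi$ under $\pi_n^N$ converges in probability to its law under $\pi_n$, weakly and with its first two moments. The same calculation then shows that the characteristic function of $\sqrt N(\widetilde\pi_n^N-\pi_n^N)(\varphi)$ given $\F_n$ converges to $e^{-u^2\var_{\pi_n}(\varphi)/2}$, and we condition once more.
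\end{proof}

\begin{proof}[Proof of part (c)]
Lemma~\ref{l:huber} gives $\E[\phi(\rho_N\Delta_k)\mid\F_{k-1}]\le32\widetilde T_k(\rho_N)$. Thus $\rho_N\Delta_k$ is tight whenever $T_k^N(f,\rho_N)$ is, which proves sufficiency.

Conversely, suppose that $k$ is the first index for which $T_k^N(f,\rho_N)$ is not tight. Along a subsequence there are $\epsilon>0$ and $t_N\to\infty$ with $\Pb(\widetilde T_k(\rho_N)>t_N)\ge\epsilon$. Apply Lemma~\ref{l:lower}, given $\F_{j-1}$, to the non-negative variables $\rho_N\xi_j(X_j^i)/\sqrt N$, whose mean is at most $\mu_j$. It shows that the event
\[
\Big\{\rho_N\Delta_j\le1+2\mu_j-\tfrac18\widetilde T_j(\rho_N)^{1/2}\Big\}\in\F_j
\]
has conditional probability at least $1/256$. We use this for $j=k,\dots,n$. Since $\widetilde T_k(\rho_N)$ is $\F_{k-1}$-measurable, with probability at least $256^{-n-1}\epsilon$ we have
\[
\rho_N\sum_{j=0}^n\Delta_j\le\rho_N\sum_{j<k}\Delta_j+\sum_{j\ge k}(1+2\mu_j)-\tfrac18\sqrt{t_N}.
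\]
Both sums on the right are tight, so the left side is not.
\end{proof}

\begin{proof}[Proof of part (b)]
By (c), each $T_k^N(f)$ is tight. Lemma~\ref{l:weights}(b) then gives $\sigma_n^2(f)<\infty$. Now let $g_N(t)=N(e^{-|t|/\sqrt N}-1+|t|/\sqrt N)$. We have $\Phi_N/3\le g_N\le\Phi_N$, and $g_N(t)\to t^2/2$ locally uniformly. For $u\in\{1,2\}$ the variables $J_k(u)=\nu_k^N(g_N(u\xi_k))$ are tight and, because $\xi_k\ge0$,
\[
\psi_k(u):=\log\E\big[e^{-u\sqrt N\Delta_k}\mid\F_{k-1}\big]
=u\sqrt N\mu_k+N\log\Big(1-\frac{u\mu_k}{\sqrt N}+\frac{J_k(u)}{N}\Big)\in[0,J_k(u)].
\]
Put $\delta_k=J_k(1)-\frac12\eta_k(G_k^2f_k^2)$ and $\delta=\sum_k\delta_k$. By Lemma~\ref{l:weights}(b), $\delta_k\ge-o_p(1)$. Expanding the logarithm gives $\sum_k\psi_k(1)=\frac12\sigma_n^2(f)+\delta+o_p(1)$.

The martingale $W_k=\exp\big(-\sum_{j\le k}[\sqrt N\Delta_j+\psi_j(1)]\big)$ has mean one. We claim that each $W_k$ is uniformly integrable in $N$. Let $B=\{W_{k-1}\le b,\ \psi_k(2)\le b\}\in\F_{k-1}$. Then
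\[
\E[W_k\one\{W_k>t\}]\le\E[W_{k-1}\one_{B^c}]+t^{-1}\E[W_k^2\one_B]\le\E[W_{k-1}\one_{B^c}]+b^2e^b/t .
\]
Since $\sup_N\Pb(B^c)\to0$ as $b\to\infty$, the claim follows by induction on $k$.

Let $(D_\infty,\delta_\infty)$ be any subsequential limit in law of $(\sqrt N\sum_k\Delta_k,\delta)$. Then $D_\infty\sim\N(0,s^2)$, $\delta_\infty\ge0$ and
\[
1=\lim\E W_n=\E\,e^{-D_\infty-\sigma_n^2(f)/2-\delta_\infty}\le e^{(s^2-\sigma_n^2(f))/2}\le1 .
\]
Hence $\delta_\infty=0$, and so every $\delta_k\pto0$. Since $\Phi_N\le3g_N$, Lemma~\ref{l:weights}(b) and \eqref{e:Ttilde} now give \eqref{e:L}.
\end{proof}

\subsection{Auxiliary results for the proof of Proposition~\ref{p:clt}}

\begin{lemma}[Convergence of the weights]\label{l:weights}
Let $f\in L^1(\pi_n)$ and $k\le n$.
\begin{enumerate}
\item For bounded continuous $g$, $\nu_k^N(g(G_k^Nf_k))\pto\eta_k(g(G_kf_k))$.
\item Let $g_N,\bar g_N$ be continuous, with $|g_N|\le\bar g_N$, and converge locally uniformly to $g,\bar g$. Put $I=\eta_k(\bar g(G_kf_k))$. For each $t<I$, $\nu_k^N(\bar g_N(\xi_k))>t$ with high probability. If $\nu_k^N(\bar g_N(\xi_k))\pto I<\infty$, then $\nu_k^N(g_N(\xi_k))\pto\eta_k(g(G_kf_k))$.
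\item Put $T_k^{N,\tau}(f)=\nu_k^N\big(\Phi_N(G_k^Nf_k)\one\{|G_k^Nf_k|>\tau\}\big)$. Then \eqref{e:L} is equivalent to
\begin{equation}\label{e:ui}
\lim_{\tau\to\infty}\limsup_{N\to\infty}\Pb\big(T_k^{N,\tau}(f)>\epsilon\big)=0\qquad\text{for all }\epsilon>0,\ k\le n.
\end{equation}
In particular, \eqref{e:L} for $f=1$ implies \eqref{e:L} for all bounded $f$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Apply Proposition~\ref{p:lln} to $m_k(\cdot,y)$ and $q_k(\cdot,y)$. For $\eta_k$-almost every $y$ it gives $r_k^M(y)\to1$ in $L^1$ and $G_k^N(y)\pto G_k(y)$. Hence $\E|r_k^Mg(G_k^Nf_k)-g(G_kf_k)|(y)\to0$, and this expectation is at most $2\|g\|_\infty$. Integrate against $\eta_k$, and use $Z_{k-1}^N\nu_k^N=r_k^M\eta_k$ and $Z_{k-1}^N\pto1$.

(b) By (a), applied to a countable convergence determining class, every subsequence has a further subsequence along which, almost surely, the law of $\xi_k$ under $\nu_k^N$ converges weakly to that of $G_kf_k$ under $\eta_k$. For the second claim we can also require $\nu_k^N(\bar g_N(\xi_k))\to I$ almost surely. After a Skorokhod representation, the first claim is Fatou's lemma. The second is the dominated convergence theorem with a convergent sequence of dominating functions.

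(c) For $N\ge\tau^2$, a pointwise comparison of the integrands gives
\[
\tfrac12T_k^{N,2\tau}(f)\le T_k^N(f)-\nu_k^N\big(\min\{(G_k^Nf_k)^2,\tau^2\}\big)\le T_k^{N,\tau}(f).
\]
By (a), the subtracted term converges in probability to $\eta_k(\min\{G_k^2f_k^2,\tau^2\})$. The left inequality therefore shows that \eqref{e:L} implies \eqref{e:ui}. Under \eqref{e:ui}, the right inequality shows that $T_k^N(f)$ is tight, and the left one then gives $\eta_k(G_k^2f_k^2)<\infty$. Letting $\tau\to\infty$ yields \eqref{e:L}. Finally, \eqref{e:ui} is unaffected by multiplying $f$ by a non-zero constant, and $T_k^{N,\tau}(f)\le T_k^{N,\tau}(1)$ if $|f|\le1$.
\end{proof}

\begin{lemma}[Lower deviations]\label{l:lower}
Let $N\ge2$ and let $\zeta_1,\dots,\zeta_N\ge0$ be i.i.d.\ with finite mean $\mu$. Put $D=N^{-1/2}\sum_i(\zeta_i-\mu)$ and $T=\E\Phi_N(\zeta_1)$. Then $\Pb(D\le1+2\mu-\sqrt T/8)\ge1/256$.
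\end{lemma}
\begin{proof}
Write $\zeta_i=F(V_i)$, with $F$ non-increasing and the $V_i$ independent and uniform on $(0,1)$. Put $s=\sqrt N\int_0^{1/N}F$. The event $B=\{\min_iV_i>1/N\}$ has probability at least $1/4$. Given $B$, the $\zeta_i$ are i.i.d.\ with values in $[0,\sqrt Ns]$, mean $\mu'\le\mu$ and some variance $v$.

Splitting according to whether $V_1\le1/N$ gives $T\le s+v+\mu^2$, so $\sqrt T\le1+\mu+s+\sqrt v$. It also gives $\mu=s/\sqrt N+(1-1/N)\mu'$, so
\[
D\le D'+\mu-s,\qquad D'=N^{-1/2}\textstyle\sum_i(\zeta_i-\mu').
\]
We now work conditionally on $B$. If $v\le s^2$, Cantelli's inequality gives $D'\le s/2$ with probability at least $1/5$. If $v>s^2$, then $\E D'^4\le3v^2+s^2v\le4v^2$, and H\"older's inequality gives $\E|D'|\ge\sqrt v/2$. The negative part of $D'$ then has mean at least $\sqrt v/4$ and second moment at most $v$. By the Paley--Zygmund inequality, $D'\le-\sqrt v/8$ with probability at least $1/64$.

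In both cases, with conditional probability at least $1/64$, $D\le\mu-(s+\sqrt v)/8\le1+2\mu-\sqrt T/8$.
\end{proof}

\section{Proof of the conditions in Proposition~\ref{p:cond}}\label{ap:cond}

Call a point $y$ \emph{good} at time $k$ if $r_k^Q(y)\le2$ and $r_k^M(y)\ge1/2$. At a good point $G_k^N\le4G_k$. Define
\[
e_k(y)=\E\big[\one_{\Omega_{k-1}}\,r_k^Q(y)\,\one\{y\text{ is not good at time }k\}\big].
\]

\begin{proof}[Proof of Proposition~\ref{p:cond}]
We verify \eqref{e:ui} in each case.

(a) The function $g(t)=2(t^2-\tau^2)_+$ is convex and dominates $\Phi_N(t)\one\{|t|>2\tau\}$. By \eqref{e:jensen},
\[
\E\big[Z_{k-1}^NT_k^{N,2\tau}(f)\big]\le2\iint\pi_{k-1}(\rmd x)M_k(x,\rmd y)\,(w_k^2f_k^2-\tau^2)_+ .
\]
The right side does not depend on $N$ and tends to zero as $\tau\to\infty$.

(b) For $t>0$ let
\[
I_k(\tau,t)=\pi_k\big(r_k^Q|f_k|\min\{G_k^N|f_k|,t\}\one\{G_k^N|f_k|>\tau\}\big),
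\]
so that $Z_{k-1}^NT_k^{N,\tau}(f)=I_k(\tau,\sqrt N)$. Separating the good points from the others and using Lemma~\ref{l:cover},
\begin{equation}\label{e:split}
\E\big[\one_{\Omega_{k-1}}I_k(\tau,t)\big]\le8\,\eta_k\big(G_k^2f_k^2\one\{4G_k|f_k|>\tau\}\big)
+Ct\sum_{j=1}^k\E\big[|f(Y_n)|\min\{1,R_j/N\}\big].
\end{equation}
Each expectation in the sum equals $N^{-1}\int_0^N\E[|f(Y_n)|\one\{R_j>u\}]\,\rmd u=o(N^{-1/2})$. Take $t=\sqrt N$, let $N\to\infty$ and then let $\tau\to\infty$.

\emph{Sharpness.} Let $n=1$, $E=\{1,2,\dots\}$ and $p(y)\propto y^{-2}$. Take $M_0=\pi_0=Q_1(x,\cdot)=p$. Let $m_1(x,y)=p(x)p(y)^2$ for $y\ne x$, with the remaining (positive) mass at $x$. This kernel is reversible with respect to $p$, so $G_0=G_1=1$. Also $R_1\le1/p(Y_1)$, so $\Pb(R_1>t)=O(t^{-1/2})$.

The set $F=\{y:p(y)\le1/N\}$ has $p(F)\ge cN^{-1/2}$. Let $F'\subset F$ consist of the points which hold no particle at time $0$. For $N\ge2$ we have $\E\,p(F')\ge p(F)/4$, so $p(F')\ge p(F)/8$ with probability at least $1/8$. On $F'$ we have $\nu_1^N(y)\le p(y)^2$ and hence $G_1^N\ge N$. For any bounded $f\ge1$ and $N>\tau$, it follows that $T_1^{N,\tau}(f)\ge\sqrt Np(F')\ge c/8$ with probability at least $1/8$. Thus \eqref{e:ui} fails and, by Proposition~\ref{p:clt}(b), so does the CLT for $\gamma_1^N(f)$.
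\end{proof}

\subsection{Auxiliary results for the proof of Proposition~\ref{p:cond}}

\begin{lemma}[Coverage]\label{l:cover}
There is a constant $C$, depending only on $n$, such that for all $N$, $k\le n$ and $f\in L^1(\pi_n)$,
\[
\pi_k(|f_k|e_k)\le C\sum_{j=1}^k\E\big[|f(Y_n)|\min\{1,R_j/N\}\big].
\]
\end{lemma}
\begin{proof}
Let $\varepsilon_k(y)=\sum_{j=1}^k\E[\min\{1,R_j/N\}\mid Y_k=y]$, computed with the backward kernels. For $h\ge0$ put
\[
\Lambda_k(h)=\pi_k\big(h\min\{1,G_kh/N\}\big)+\pi_k(h\varepsilon_k)=N\eta_k\big(\phi(G_kh/N)\big)+\pi_k(h\varepsilon_k).
\]
The functional $\Lambda_k$ is increasing and satisfies $\Lambda_k(2h)\le4\Lambda_k(h)$. Since $\phi\le H\le2\phi$, it satisfies Jensen's inequality up to a factor $2$. By the Markov property and the definition of $\beta_k$, for $k\ge1$,
\begin{equation}\label{e:back}
\varepsilon_k(y)=\Lambda_{k-1}(\beta_k(\cdot,y)),\qquad
Q_kh\le2\int\pi_k(\rmd y)h(y)\beta_k(\cdot,y)\quad\pi_{k-1}\text{-a.e.}
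\end{equation}
We prove the following by induction, with constants depending only on $k$:
\begin{itemize}
\item[(i)$_k$] $e_k\le C\varepsilon_k$ $\pi_k$-almost everywhere;
\item[(ii)$_k$] $\E[\one_{\Omega_{k-1}}\phi(\gamma_k^N(h)-1)]\le C\Lambda_k(h)$ whenever $h\ge0$ and $\pi_k(h)=1$.
\end{itemize}
Statement (i)$_0$ holds because $r_0^Q=r_0^M=1$.

\emph{(ii)$_{k-1}$ implies (i)$_k$.} At a point which is not good, $r_k^Q\le2\phi(r_k^Q-1)+8\phi(r_k^M-1)$. Indeed, the first term suffices if $r_k^Q>2$ and the second suffices otherwise. Each of $r_k^Q(y)$ and $r_k^M(y)$ has the form $\gamma_{k-1}^N(h)$ with $\pi_{k-1}(h)=1$ and $0\le h\le2\beta_k(\cdot,y)$. For such $h$, \eqref{e:back} gives $\Lambda_{k-1}(h)\le4\varepsilon_k(y)$. Since $\Omega_{k-1}\subset\Omega_{k-2}$, this proves (i)$_k$.

\emph{(i)$_k$ and (ii)$_{k-1}$ imply (ii)$_k$.} By \eqref{e:phi} we may treat the two terms of the first identity in \eqref{e:dec} separately. By \eqref{e:inc} and (i)$_k$,
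\begin{align*}
\E[\one_{\Omega_{k-1}}\phi(\Delta_k(h))]
&\le64\,\pi_k\Big(h\,\E\big[\one_{\Omega_{k-1}}r_k^Q\min\{1,G_k^Nh/N\}\big]\Big)\\
&\le64\,\pi_k\big(h\,[8\min\{1,G_kh/N\}+e_k]\big)\le C\Lambda_k(h).
\end{align*}
The second term vanishes if $k=0$. If $k\ge1$, then $\pi_{k-1}(Q_kh)=1$, so by (ii)$_{k-1}$ it contributes at most $C\Lambda_{k-1}(Q_kh)$. By \eqref{e:back} and Jensen's inequality for the probability measure $h\pi_k$,
\[
\Lambda_{k-1}(Q_kh)\le8\int\pi_k(\rmd y)h(y)\Lambda_{k-1}(\beta_k(\cdot,y))=8\pi_k(h\varepsilon_k)\le8\Lambda_k(h).
\]
This completes the induction.

Iterating the inequality in \eqref{e:back} gives $\pi_k(|f_k|\varepsilon_k)\le2^{n-k}\E[|f(Y_n)|\varepsilon_k(Y_k)]$. The lemma follows from (i)$_k$ and the Markov property.
\end{proof}

\section{Proof of the ABC threshold in Proposition~\ref{p:abc}}\label{ap:abc}

\begin{proof}[Proof of Proposition~\ref{p:abc}]
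Take $\lambda_k(\rmd x)=\rmd\theta P(\theta,\rmd z)$. Then $\pi_k(x)=p(\theta)U_k(z)/c_k$ and, for $k\ge1$,
\[
\pi_k\le C\pi_{k-1},\qquad \beta_k(x,x')=\tfrac12\big(1+g_k(\theta'-\theta)/\eta_k(x')\big).
\]
Partition $\R^d$ into unit lattice cubes $I$, write $x\in I$ when $\theta\in I$, and let $p_I=\sup_Ip$. The constants below do not depend on $I$.

(a) Let $k\ge1$. Since $g_k$ is continuous and positive, $\eta_k\ge c\,\pi_{k-1}(I)$ on $I$. Therefore
\begin{equation}\label{e:cube}
\int_I\frac{\pi_k(\rmd x')}{\eta_k(x')}\le C,\qquad\text{and so}\qquad\pi_k(G_k\one_I)\le Cp_I .
\end{equation}
The second bound also holds for $k=0$, because $G_0\le1/c_0$. If $f$ is bounded, so is each $f_k$. Hence $\sigma_n^2(f)\le C\sum_Ip_I$, which is finite as soon as $a>d$.

The decay of $g_k$ gives $\sum_J\sup_{\theta\in I,\theta'\in J}g_k(\theta'-\theta)\le C$, where $J$ runs over the cubes. With \eqref{e:cube}, this yields
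\begin{equation}\label{e:cube2}
\int\pi_k(\rmd x')\sup_{x\in I}\beta_k(x,x')\le C .
\end{equation}
By \eqref{e:cube2} and backward induction, the law of each $Y_k$ is at most $C\pi_k$. It follows from \eqref{e:cube} that $\E[G_{k-1}(Y_{k-1})\one_I(Y_{k-1})]\le Cp_I$. Using $\int\pi_{k-1}(\rmd x)\beta_k(x,x')=1$ and \eqref{e:cube2}, we also have
\[
\E[\beta_k(Y_{k-1},Y_k)\one_I(Y_{k-1})]\le C\int\pi_k(\rmd x')\int_I\pi_{k-1}(\rmd x)\beta_k(x,x')^2\le C .
\]
The Cauchy--Schwarz inequality on each cube now gives $\E\sqrt{R_k}\le C\sum_I\sqrt{p_I}$, which is finite when $a>2d$. Thus $\Pb(R_k>t)=o(t^{-1/2})$, and Proposition~\ref{p:cond}(b) applies.

(b) Finiteness of the variance was shown above. Define $r$ by $r^a=N(\log N)^{d+1}$. At time $0$ there are $O_p(Nr^{d-a})$ particles with $|\theta|\ge r$, and the balls of radius $\log N$ around them have total volume $O_p(r^d/\log N)$. With high probability, therefore, at least half the volume of $\{2r\le|\theta|\le3r\}$ is at distance at least $\log N$ from every particle.

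On that part $\nu_1^N$ has density at most $Ce^{-c(\log N)^2}$, whereas $p\ge cr^{-a}$. For large $N$ this gives $G_1^N\ge\sqrt N$ there whenever $U_1=1$. The $\theta$-marginal of $\pi_1$ is at least $cp$, so with high probability
\[
T_1^N(1)=\pi_1\big(\min\{G_1^N,\sqrt N\}\big)\ge c\sqrt N\,r^{d-a}=N^{d/a-1/2+o(1)}\to\infty .
\]
Proposition~\ref{p:clt}(c) shows that $\sqrt N(Z_1^N-1)$ is not tight. Lemma~\ref{l:self} transfers this to $\pi_1^N(\varphi)$.
\end{proof}

\subsection{Auxiliary results for the proof of Proposition~\ref{p:abc}}

\begin{lemma}[Self-normalized estimates]\label{l:self}
Suppose that $Q_1(x,\cdot)=\pi_1$ and $\pi_0(G_0)<\infty$. Let $B$ be a set with $\pi_0(B)>0$, on which the density of $\pi_1$ is bounded, and with $\inf_{B\times B}m_1>0$. Then
\[
Z_1^N\big[\pi_1^N(B)-\pi_1(B)\big]=-\pi_1(B)(Z_1^N-1)+O_p(N^{-1/2}).
\]
\end{lemma}
\begin{proof}
Take $n=1$ and $f=\one_B$. Then $T_0^N(f)\le\pi_0(G_0)$. Also $T_1^N(f)$ is tight, because $\sup_BG_1^N\le C/\pi_0^N(B)=O_p(1)$. By Proposition~\ref{p:clt}(c), $\gamma_1^N(B)-\pi_1(B)=O_p(N^{-1/2})$, which is the claim.
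\end{proof}

\section{Proof of the Gaussian threshold in Proposition~\ref{p:gauss}}\label{ap:gauss}

The forms $\fm_k$ and $\fq_k$ are non-negative, and positive definite in $v$ when $u=0$. By induction in \eqref{e:shape}, $\fa_k$ and $\fb_k$ are continuous and non-negative, $S_k$ is a compact neighbourhood of $0$, and
\begin{equation}\label{e:star}
\fa_k(tv)\le t^2\fa_k(v),\qquad\fb_k(tv)\le t^2\fb_k(v),\qquad tS_k\subset S_k\qquad(0\le t\le1).
\end{equation}
In particular $0<\kappa_k<\infty$. Put $\ell=\sqrt{\log N}$.

\begin{proof}[Proof of Proposition~\ref{p:gauss}]
By Lemma~\ref{l:weights}(c) it suffices to consider $f=1$. Then $\pi_kf_k$ is the Gaussian smoothing density at time $k$, whose form is $\fs_k$. Let $\fh_k$ be the form of $f_k$. Integrating a variable out of a Gaussian function minimizes its form over that variable. Hence, with $v_{-1}=0$,
\[
\fs_k(v)=\min\Big\{\sum_{j=0}^n\fq_j(v_{j-1},v_j):v_k=v\Big\},
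\]
and $\fb_k(v)+\fh_k(v)$ is the same minimum subject to $v_j\in S_j$ for all $j<k$. An unconstrained minimizer satisfies $\fs_j(v_j)\le\fs_k(v)$ for every $j$. Therefore
\begin{equation}\label{e:bs}
\fb_k(v)+\fh_k(v)\ge\fs_k(v),\qquad\text{with equality if }\fs_k(v)\le\min_{j<k}\kappa_j .
\end{equation}
We have
\begin{equation}\label{e:Tint}
Z_{k-1}^NT_k^N(1,N^\alpha)=\int\min\Big\{N^{2\alpha-1}\frac{(f_k\,\gamma_{k-1}^Nq_k)^2}{\gamma_{k-1}^Nm_k},\ N^\alpha f_k\,\gamma_{k-1}^Nq_k\Big\}(y)\,\rmd y .
\end{equation}
By Lemma~\ref{l:shape}, the integrand at $y=\ell v$ is $N^{\chi(v)+o_p(1)}$, uniformly for $v$ in compact sets, where
\[
\chi=\min\big\{2\alpha-1+\fa_k-2(\fb_k+\fh_k),\ \alpha-(\fb_k+\fh_k)\big\}.
\]
The Jacobian $\ell^d$ is $N^{o(1)}$.

\emph{The case $\kappa<\alpha\le1/2$.} Let $k$ be the first index with $\kappa_k=\kappa$. Choose $t>\kappa$ smaller than $\alpha$ and than every $\kappa_j$ with $j<k$. By the definition of $\kappa_k$ there is a point $v$ with $\fs_k(v)\le t$ and $\fa_k(v)>1$. Equality holds in \eqref{e:bs} at this point, so $\chi(v)>0$. Since $\chi$ is continuous, \eqref{e:Tint} tends to infinity in probability. By Proposition~\ref{p:clt}(c), $N^\alpha(Z_n^N-1)$ is not tight. The same then holds for all larger $\alpha$.

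\emph{The case $\alpha<\kappa$, $\alpha\le1/2$.} Fix any $k\le n$. The region $\fs_k(v)>\kappa$ contributes to \eqref{e:Tint} a quantity whose mean is at most
\[
N^\alpha\int_{\fs_k(y)>\kappa\log N}\pi_k(y)f_k(y)\,\rmd y=N^{\alpha-\kappa+o(1)}\to0 .
\]
On the surface $\fs_k=\kappa$ we have $\fa_k\le1$. By \eqref{e:star} and \eqref{e:bs}, it follows that
\begin{equation}\label{e:as}
\fa_k\le\fs_k/\kappa\quad\text{and}\quad\chi\le2\alpha-1+(1/\kappa-2)\fs_k\qquad\text{on }\{\fs_k\le\kappa\}.
\end{equation}
The last bound is affine in $\fs_k$. It equals $2\alpha-1$ at $\fs_k=0$ and $2(\alpha-\kappa)<0$ at $\fs_k=\kappa$. If $\alpha<1/2$, then \eqref{e:Tint} is $o_p(1)$, and Proposition~\ref{p:clt}(c) completes the proof of (b).

It remains to verify \eqref{e:ui} when $\alpha=1/2<\kappa$. The bounds just obtained show that, for every $\delta>0$, the region $|v|>\delta$ contributes $o_p(1)$ to \eqref{e:Tint}. To treat the centre we need two integrability facts.

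First, the form of $\eta_k$ is the minimum defining $\fa_k$ with all constraints removed. By \eqref{e:as} it is at most $\fs_k/\kappa$ near $0$, and hence everywhere. Since $1/\kappa<2$, we get $\eta_k(G_k^2f_k^2)=\int(\pi_kf_k)^2/\eta_k<\infty$.

Second, the law of $Y=(Y_0,\dots,Y_n)$ is a mixture of $2^n$ Gaussian laws, and $R_j\le Ce^{C|Y|^2}$. Hence there is $\epsilon\in(0,1)$ with $\E R_j^\epsilon<\infty$ for all $j$, and so $\E\min\{1,R_j/N\}\le CN^{-\epsilon}$.

Choose $\delta$ such that $\fa_k(v)\le\epsilon/4$ for $|v|\le\delta$. By Lemma~\ref{l:shape} and \eqref{e:bs}, with high probability $G_k^Nf_k\le N^{\epsilon/2}$ on $\{|y|\le\delta\ell\}$. Therefore
\[
Z_{k-1}^NT_k^{N,\tau}(1)\le I_k(\tau,N^{\epsilon/2})+o_p(1).
\]
Inequality \eqref{e:split}, whose derivation used only Assumption~\ref{a:dom}, bounds $\E[\one_{\Omega_{k-1}}I_k(\tau,N^{\epsilon/2})]$ by $8\eta_k(G_k^2f_k^2\one\{4G_kf_k>\tau\})+CN^{-\epsilon/2}$. This proves \eqref{e:ui}, and hence (a).
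\end{proof}

\subsection{Auxiliary results for the proof of Proposition~\ref{p:gauss}}

\begin{lemma}[Shape of the particle cloud]\label{l:shape}
For every $k\ge0$:
\begin{enumerate}
\item $\gamma_{k-1}^Nm_k(\ell v)=N^{-\fa_k(v)+o_p(1)}$ and $\gamma_{k-1}^Nq_k(\ell v)=N^{-\fb_k(v)+o_p(1)}$, uniformly for $v$ in compact sets;
\item for every open $O\supset S_k$, with high probability all the $X_k^i$ lie in $\ell O$.
\end{enumerate}
\end{lemma}
\begin{proof}
Uniformly on compact sets, $m_k(\ell u,\ell v)=N^{-\fm_k(u,v)+o(1)}$ and $q_k(\ell u,\ell v)=N^{-\fq_k(u,v)+o(1)}$. This gives (a) at time $0$. Assume (a) at time $k$ and, if $k\ge1$, (b) at time $k-1$. Since $Z_{k-1}^N\pto1$, the density of $\nu_k^N$ also has exponent $-\fa_k$.

Each $X_k^i$ is an affine function of a previous particle plus Gaussian noise. So there is a closed ball $B$ such that, with high probability, all the $X_k^i$ lie in $\ell B$. On the compact set $B\setminus O$ we have $\fa_k\ge1+c$. The conditional expected number of particles in $\ell(B\setminus O)$ is thus at most $N^{-c+o_p(1)}$, which proves (b) at time $k$.

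Now fix $\epsilon>0$ and a compact set $V$. Cover $S_k$ by finitely many open balls $I$, with centres $u_I\in S_k$, on each of which $\fa_k$, $\fb_k$, $\fm_{k+1}(\cdot,v)$ and $\fq_{k+1}(\cdot,v)$ oscillate by at most $\epsilon$ for all $v\in V$. We claim that
\begin{equation}\label{e:ball}
N^{-\fb_k(u_I)-2\epsilon+o_p(1)}\le\gamma_k^N(\ell I)\le N^{-\fb_k(u_I)+\epsilon+o_p(1)}.
\end{equation}
The upper bound follows from Markov's inequality, since $\E[\gamma_k^N(\ell I)\mid\F_{k-1}]=\int_{\ell I}\gamma_{k-1}^Nq_k$. For the lower bound, \eqref{e:star} provides a ball $I'\subset I$ with $\sup_{I'}\fa_k<1$. Given $\F_{k-1}$, the number of particles in $\ell I'$ is binomial with mean at least $N^{1-\sup_{I'}\fa_k+o_p(1)}$. This mean diverges, so with high probability the count is at least half of it. By (a), each of these particles has $\gamma_k^N$-mass at least $N^{-1+\inf_{I'}\fa_k-\sup_{I'}\fb_k+o_p(1)}$. Multiplying the two bounds proves \eqref{e:ball}.

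By (b), with high probability $\gamma_k^N$ is carried by the union of the sets $\ell I$. Summing over $I$ gives an upper bound for $\gamma_k^Nm_{k+1}(\ell v)$. Keeping only one ball which contains a minimizer in \eqref{e:shape} gives a lower bound. Uniformly for $v\in V$, we obtain
\[
N^{-\fa_{k+1}(v)-4\epsilon+o_p(1)}\le\gamma_k^Nm_{k+1}(\ell v)\le N^{-\fa_{k+1}(v)+2\epsilon+o_p(1)} .
\]
The same argument applies to $q_{k+1}$ and $\fb_{k+1}$. Since $\epsilon$ is arbitrary, (a) holds at time $k+1$.
\end{proof}

\section{Proof of the variance comparison in Proposition~\ref{p:var}}\label{ap:var}

\begin{proof}[Proof of Proposition~\ref{p:var}]
Write $Q_k^{(j)}h(x)=\int M_k(x,\rmd y)w_k(x,y)^jh(y)$. We first show by induction on $k$ that, for all measurable $h_1,\dots,h_r:E\to[0,\infty]$,
\begin{equation}\label{e:mom}
\E\prod_{i=1}^r\gamma_k^N(h_i)\le\E\prod_{i=1}^r\check\gamma_k^N(h_i).
\end{equation}
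There is equality at $k=-1$. For $k\ge0$, expand the product and group the particle indices by the partition $\mathcal P$ of $\{1,\dots,r\}$ which records their coincidences. Let $(N)_j=N(N-1)\cdots(N-j+1)$. Conditional independence and \eqref{e:jensen} give
\[
\E\Big[\prod_{i=1}^r\gamma_k^N(h_i)\Bigm|\F_{k-1}\Big]
\le\sum_{\mathcal P}\frac{(N)_{|\mathcal P|}}{N^r}\,\gamma_{k-1}^N(1)^{r-|\mathcal P|}
\prod_{B\in\mathcal P}\gamma_{k-1}^N\Big(Q_k^{(|B|)}\prod_{i\in B}h_i\Big).
\]
In standard SMC the parent--child pairs are conditionally i.i.d., and the same formula holds for $\check\gamma^N$ with equality. Each term is a non-negative multiple of a product of $r$ integrals of non-negative functions, so the induction hypothesis gives \eqref{e:mom}. Taking every $h_i=1$ proves the second inequality of the proposition.

For a signed function $h\in L^1(\pi_k)$, the same calculation with $r=2$ gives
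\[
\E\big[\gamma_k^N(h)^2\big]\le\Big(1-\frac1N\Big)\E\big[\gamma_{k-1}^N(Q_kh)^2\big]
+\frac1N\E\big[\gamma_{k-1}^N(1)\,\gamma_{k-1}^N(Q_k^{(2)}h^2)\big],
\]
again with equality for $\check\gamma^N$. We compare the first terms by induction and the second terms by \eqref{e:mom}. This gives $\E[\gamma_n^N(f)^2]\le\E[\check\gamma_n^N(f)^2]$. Both estimates have mean $\pi_n(f)$, so their variances are ordered in the same way.
\end{proof}

\end{document}
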